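# On the Complexity of Asynchronous Parallel Direct Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to absolute constants, how much progress a derivative-free method can guarantee in a given asynchronous computation. The computation is described by the partial order that records which function values are known when each evaluation begins; delays, crashes, and lost messages are arbitrary. To this order we attach a *depth*, which advances whenever $n$ sufficiently recent values are known in one place. For functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and initial gap at most $F$, a depth of order $LF/\epsilon^2$ is necessary and sufficient for some iterate to have gradient norm at most $\epsilon$. Necessity holds for all randomized methods that use exact values, provided that $n\ge160$ and there are at most $2^{n/10}$ evaluations. Sufficiency is shown by a search that never waits and has no coordinator, and that is given $L$, $\epsilon$, and a shared random seed. One version uses function values and a bound on the number of evaluations. A second uses only comparisons, and applies to any order, fixed in advance, with at most $e^{\sqrt n}$ evaluations.

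**Keywords:** asynchronous parallel optimization, direct search, derivative-free optimization, worst-case complexity, fault tolerance

## 1. Introduction.

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth but only its values can be computed. Asynchronous parallel pattern search (APPS) [8] distributes the evaluations over processes that never wait for one another. Kolda and Torczon [10] proved that, if evaluation and communication times are bounded, the processes share a stationary accumulation point.

The purpose of asynchrony is to save time, and a convergence theorem does not say how much can be saved. Given processes that run at uneven speeds, hear from one another irregularly, and sometimes fail, what can the best method achieve? In this paper we answer that question for each pattern of computation and communication separately.

We call such a pattern a *history* $\mathcal H$. Every evaluation has depth at least zero. It has depth at least $k+1$ if, when it starts, the results of $n$ evaluations of depth at least $k$ are available to it. Let $K_n(\mathcal H)$ be the largest depth. Let $Q=LF/\epsilon^2\ge1$, where $L$ is a Lipschitz constant of $\nabla f$ and $F$ bounds $f(x^0)-\inf f$. The goal is that some iterate satisfy $\|\nabla f\|\le\epsilon$. We prove the following, with absolute constants $C_1$ and $C_2$.

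- If $K_n(\mathcal H)+1\le Q/C_1$, then every randomized method fails with high probability on some $f$, even if it knows the history in advance and receives exact values. Here we assume $n\ge160$ and $|\mathcal H|\le2^{n/10}$. Some limit on size is unavoidable, since an exhaustive grid search has depth one.
- If $K_n(\mathcal H)\ge C_2Q$, then a search that does not know the history meets the goal with high probability on every $f$. Comparisons of function values suffice if the history is fixed in advance and $|\mathcal H|\le e^{\sqrt n}$. With the values themselves and any finite bound on $|\mathcal H|$, the history may be chosen by an adversary who sees the entire run.

The search is not APPS. It retains the successes, contractions, lattice of iterates, and resetting of the step length used in [10]. However, it combines many results into each step, and it requires $L$, $\epsilon$, and a shared random seed.

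Earlier complexity results for derivative-free methods mostly count evaluations. Direct search needs $O(n^2\epsilon^{-2})$ of them [19], or $O(n\epsilon^{-2})$ with random directions [7]; rank-based methods are analyzed in [22]. Xia and Yuan [21] proved that randomized methods need $\Omega(nQ)$ exact values when $n$ is at least of order $Q\log Q$; see also [14]. Such a bound says little about a history in which most evaluations are stale. It does not exclude, for instance, a fast process that runs ahead on rough information while many slow processes correct its errors.

Histories are Lamport's causal orders [11], and they appear in optimization as the graph oracle model of [20]. The closest results to ours are the optimal time complexities for stochastic gradient methods, with arbitrary computing speeds [16] or fixed communication times [17]. There the number of results needed per step is set by the noise, whereas our evaluations are exact. The depth is a threshold clock in the sense of Ford [6], and it resembles the recursion in [16]. Bartan and Pilanci [2] use redundant search directions to tolerate slow processes, under the control of a master.

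The main obstacle to the upper bound is disagreement. Values can be combined only if they were sampled near the same iterate, yet processes that see different values would ordinarily take different steps. We make the step independent of which values were seen. For this we use shared random rounding, as in [9, 15], and we refine an estimate until its rounding is certain, as in [24]. We then show that each ranking of $O(n)$ values improves the estimate by a power of $n$, so that a bounded number of refinements suffices on average. Adaptive refinement from one-bit measurements appears in [1], and recovery of the gradient direction from rankings is studied in [13].

For the lower bound we hide a descending channel in a rising background. This idea goes back to Vavasis [18]. Multiscale versions were recently used to bound the number of gradient queries in fixed dimension [12, 23], and our function is of the same family as that of Zhou, Liu, and Suzuki [23]. We need two further properties: no stage of the channel can be skipped, except with exponentially small probability, and each value discloses only one new linear measurement of the next direction.

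In §2 we define histories and their depth, and in §3 we describe the search. The analysis has four parts. In §4 we show that all processes follow one sequence of iterates. In §5 we show that ranks carry enough information for this. In §6 we construct the hard function. In §7 we prove the lower bound, state the main theorem, and derive the optimal running time on a network with given speeds and latencies.

**Standard notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal C(w,\rho)=\{v:\|v-w\|_\infty\le\rho\}$. We write $\operatorname{sort}(G)$ for the nondecreasing rearrangement of a vector $G$, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ are absolute. For nonzero vectors $a$ and $b$,

$$\bigl\|\,a/\|a\|-b/\|b\|\,\bigr\|\le 2\|a-b\|/\|b\|. \tag{1.2}$$

## 2. Histories.

A *history* is a nonempty finite set $\mathcal H$ of evaluations with a strict partial order $\prec$. The relation $e'\prec e$ means that the result of $e'$ is available when $e$ starts, and we then call $e'$ a *predecessor* of $e$. Transitivity expresses that a message may pass on anything its sender knows. An evaluation interrupted by a crash precedes nothing. Evaluations carry distinct labels from a totally ordered set, such as a process number paired with a local counter. We write $N=|\mathcal H|$.

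### 2.1. Assumptions.

Fix $x^0\in\mathbb R^n$ and $L,F,\epsilon>0$ with $Q=LF/\epsilon^2\ge1$. Let $\mathcal F$ be the class of differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $\nabla f$ is $L$-Lipschitz and $f(x^0)-\inf f\le F$.

A *method* assigns to each $e\in\mathcal H$ an iterate $x_e$ and a trial point $y_e$. Both are Borel functions of a shared random seed and of the values $f(y_{e'})$ for $e'\prec e$. The method *reaches* $\epsilon$ if $\|\nabla f(x_e)\|\le\epsilon$ for some $e$. Arithmetic is exact, and the method is not required to identify that iterate.

### 2.2. Depth.

For an integer $m\ge1$, set $\mathcal H_0=\mathcal H$ and

$$\mathcal H_{k+1}=\{e\in\mathcal H: e\text{ has at least }m\text{ predecessors in }\mathcal H_k\}.$$

These sets are nested, by induction. Define

$$\kappa_m(e)=\max\{k:e\in\mathcal H_k\},\qquad K_m=K_m(\mathcal H)=\max_e\kappa_m(e).$$

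A minimal element of $\mathcal H_k$ is not in $\mathcal H_{k+1}$, so $K_m\le N-1$.

For a single process, $K_n=\lfloor(N-1)/n\rfloor$. For $r$ synchronous iterations on $p$ processes, $K_n=\lfloor(r-1)/\lceil n/p\rceil\rfloor$. The next lemma shows that constant factors in $m$ are immaterial.

**LEMMA 2.1.** *(a) If $e'\prec e$, then $\kappa_m(e')\le\kappa_m(e)$. For each $e$, equality holds for fewer than $m$ predecessors.*

*(b) $K_m$ is nonincreasing in $m$, and $K_{rm}\ge\lfloor K_m/r\rfloor$ for every integer $r\ge1$.*

*Proof.* Part (a) and the monotonicity in (b) follow from transitivity and the definition.

Suppose $\kappa_m(e)>i$, and take a minimal $e'\preceq e$ with $\kappa_m(e')>i$. It has $m$ predecessors in $\mathcal H_i$, and none of them is in $\mathcal H_{i+1}$. Thus $e$ has at least $m$ predecessors of each depth below its own. In particular, if $\kappa_m(e)\ge r(k+1)$, then $e$ has $rm$ predecessors with $\kappa_m\ge rk$. By induction on $k$, $\kappa_m(e)\ge rk$ implies $\kappa_{rm}(e)\ge k$. □

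## 3. The search.

The two versions of the search share their update rules. They differ in their search directions and in how they estimate the direction of the gradient.

### 3.1. Parameters.

Each version specifies an integer $m$, a contraction parameter $\theta$, and an initial step-length control parameter $\Delta_0>0$, with

$$m\ge4n,\qquad 0<\theta\le\min\{1/4,\ m^{-1/16}\}. \tag{3.1}$$

Let $\Delta_j=\theta^j\Delta_0$ and $\rho_j=\theta^{j+2}$. The seed supplies independent shifts $\omega^0,\omega^1,\ldots$, uniform on $[0,1)^n$. Taking integer parts coordinatewise, define

$$\operatorname{rnd}_k(w)=m^{-1}\lfloor mw+\omega^k\rfloor,\qquad\text{so that}\qquad\|\operatorname{rnd}_k(w)-w\|\le\sqrt n/m\le1/4. \tag{3.2}$$

### 3.2. Successes and contractions.

Each evaluation $e$ has a *state* $(k,j,x_e,w_e)$, where $w_e$ is a unit vector. The pair $(k,j)$ is its *tag*. It counts the successes so far and the contractions since the last success. Tags are ordered lexicographically. The trial point is

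$$y_e=x_e+\Delta_jd_e,$$

with $d_e$ specified below.

An evaluation without predecessors has state $(0,0,x^0,w^0)$, where $w^0$ is a fixed unit vector. For any other $e$, let $(k,j)$ be the largest tag among its predecessors. List the predecessors with that tag as $e_1,e_2,\ldots$, in order of their labels.

If there are fewer than $m$ of them, then $e$ copies the state of $e_1$. Otherwise, $e$ computes a vector $\tilde g$ from the results of $e_1,\ldots,e_m$. It forms the *estimate* $w^+=\tilde g/\|\tilde g\|$, with $w^+=w^0$ if $\tilde g=0$. There are then two cases.

- *Success.* If $\operatorname{rnd}_k$ is constant on $\mathcal C(w^+,\rho_{j+1})$, the state of $e$ is $\bigl(k+1,\ 0,\ x_{e_1}-\frac{\epsilon}{2L}\operatorname{rnd}_k(w^+),\ w^+\bigr)$.
- *Contraction.* Otherwise, the state of $e$ is $(k,\ j+1,\ x_{e_1},\ w^+)$.

No rule requires waiting. A process need only store and forward the first $m$ results, in label order, that bear the largest tag it has seen.

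### 3.3. The value version.

Suppose that the labels come from a known finite set $\mathcal E$ with $|\mathcal E|>n$. Fix vectors $d_e$, $e\in\mathcal E$, in the unit ball so that any $n+1$ of them are affinely independent. Let $\beta>0$ be the least singular value of any matrix with rows $(d_{e_i}-d_{e_1})^T$, $i=2,\ldots,n+1$, over all choices of distinct labels. Take

$$m=4n,\qquad\theta=\min\{1/4,\ m^{-1/16}\},\qquad\Delta_0=\frac{\beta\theta^3\epsilon}{2\sqrt n\,L},$$

and let $\tilde g$ solve

$$\Delta_j(d_{e_i}-d_{e_1})^T\tilde g=f(y_{e_i})-f(y_{e_1}),\qquad i=2,\ldots,n+1. \tag{3.3}$$

### 3.4. The rank version.

Let $m_0=80^{16}$; we have not tried to reduce this constant. Take

$$m=\max\{4n,m_0\},\qquad\theta=m^{-1/16},\qquad\Delta_0=\frac{\epsilon}{Lm^2}.$$

An evaluation with tag $(k,j)$ draws an independent standard Gaussian vector $\xi_e\in\mathbb R^n$ and uses

$$d_e=\xi_e-(1-\theta^j)(w_e^T\xi_e)\,w_e.$$

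This shrinks the component along the current estimate, so that the ranking becomes sensitive to the error in that estimate.

Let $\mu=\mathbb E\operatorname{sort}(G)$, where $G$ is standard Gaussian in $\mathbb R^m$. Let $r(i)$ be the rank, in increasing order, of $f(y_{e_i})$ among the $m$ values, with ties broken by label. Then $\tilde g$ is the minimum-norm least squares solution of

$$\xi_{e_i}^T\tilde g=\theta^j\mu_{r(i)}+(1-\theta^j)\,w_{e_i}^T\xi_{e_i},\qquad i=1,\ldots,m. \tag{3.4}$$

Function values enter only through their ranks.

## 4. All processes follow one sequence of iterates.

Fix $f\in\mathcal F$. As long as $\|\nabla f(x^k)\|>\epsilon$, define

$$u^k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\qquad x^{k+1}=x^k-\frac{\epsilon}{2L}\operatorname{rnd}_k(u^k).$$

Let $k^*$ be the first index with $\|\nabla f(x^{k^*})\|\le\epsilon$. This sequence lies on the lattice $x^0+\frac{\epsilon}{2Lm}\mathbb Z^n$. It depends on $f$ and the shifts, but not on the history.

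For $k<k^*$, let $J_k$ be the least $j\ge0$ such that $\operatorname{rnd}_k$ is constant on $\mathcal C(u^k,2\rho_{j+1})$. Put

$$S=\sum_{k<k^*}(J_k+1).$$

We first bound $S$, and then show that depth $S$ suffices.

**LEMMA 4.1.** *We have $k^*\le6Q$ and $\mathbb P(S>200Q)\le2^{-8Q}$.*

*Proof.* For $k<k^*$, the Lipschitz condition and (3.2) give

$$f(x^k)-f(x^{k+1})\ge\frac{\epsilon}{2L}\cdot\frac{3\epsilon}4-\frac L2\Bigl(\frac{\epsilon}{2L}\cdot\frac54\Bigr)^2=\frac{23\epsilon^2}{128L}\ge\frac{\epsilon^2}{6L}.$$

Thus $k^*\le6Q$.

Condition on $\omega^0,\ldots,\omega^{k-1}$. These determine whether $k<k^*$ and, if so, they determine $u^k$. If $J_k\ge j\ge1$, then some coordinate of $mu^k+\omega^k$ lies within $2m\rho_j$ of an integer. By (3.1), the probability of this is at most

$$4nm\rho_j\le m^2\theta^{j+2}\le\theta^{j-30}.$$

The conditional expectation of $2^{J_k+1}$ is therefore at most $2^{31}\bigl(1+\sum_{i\ge1}(2\theta)^i\bigr)\le2^{32}$. Successive conditioning gives $\mathbb E\,2^S\le2^{192Q}$, and Markov's inequality completes the proof. □

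Call a state $(k,j,x,w)$ *valid* if

$$k<k^*,\qquad x=x^k,\qquad j\le J_k,\qquad\text{and either }j=0\text{ or }\|w-u^k\|\le\rho_j.$$

Call it *final* if its tag is $(k^*,0)$ and $x=x^{k^*}$. A run is *accurate* if every estimate computed from $m$ valid states with tag $(k,j)$ satisfies

$$\|w^+-u^k\|\le\rho_{j+1}. \tag{4.1}$$

**LEMMA 4.2.** *In an accurate run, each evaluation $e$ has a valid state unless some $e'\preceq e$ has a final state. If moreover $K_m\ge S$, then some evaluation has a final state.*

*Proof.* We prove the first assertion by induction along $\prec$. The initial state is valid or final. For the inductive step, we may assume that all predecessors of $e$ have valid states. Copying preserves validity, so suppose that $e$ computes an estimate, which satisfies (4.1).

After a success, $u^k$ lies in a cube on which $\operatorname{rnd}_k$ is constant, so $\operatorname{rnd}_k(w^+)=\operatorname{rnd}_k(u^k)$. The new iterate is $x^{k+1}$, and the state is valid or final. After a contraction, $\operatorname{rnd}_k$ is not constant on $\mathcal C(w^+,\rho_{j+1})\subseteq\mathcal C(u^k,2\rho_{j+1})$. Hence $j<J_k$, and the new state is valid.

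Now suppose that no state is final, so that all are valid. There are $S$ tags that a valid state can have. Number them $0,\ldots,S-1$ in increasing order. We show by induction on $i$ that every $e\in\mathcal H_i$ has a tag numbered at least $i$.

An evaluation $e\in\mathcal H_{i+1}$ has $m$ predecessors with tags numbered at least $i$. If the number of any predecessor exceeds $i$, then so does that of $e$. Otherwise, the largest tag has number $i$ and is borne by at least $m$ predecessors, so $e$ advances beyond it. This completes the induction, and it follows that $K_m\le S-1$. □

For the value version, accuracy is automatic.

**THEOREM 4.3.** *Let $f\in\mathcal F$. With probability at least $1-2^{-8Q}$, the value version reaches $\epsilon$ simultaneously on all histories with labels in $\mathcal E$ and $K_{4n}\ge200Q$.*

*Proof.* Suppose that the states used in (3.3) are valid, and let $g=\nabla f(x^k)$. The Taylor remainder at each trial point is at most $L\Delta_j^2/2$, so $|(d_{e_i}-d_{e_1})^T(\tilde g-g)|\le L\Delta_j$. Therefore

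$$\|\tilde g-g\|\le\sqrt n\,L\Delta_j/\beta=\epsilon\rho_{j+1}/2.$$

Since $\|g\|>\epsilon$, (1.2) gives (4.1). Thus every run is accurate. The event $S\le200Q$ does not involve the history, so Lemmas 4.1 and 4.2 give the result. □

In particular, the duration of an evaluation may depend on its trial point, as it often does in simulation.

## 5. Ranks determine the direction of the gradient.

We use two standard facts, valid for $s\ge0$. If $G$ is standard Gaussian and $\Psi$ is 1-Lipschitz, then $\mathbb P(\Psi(G)>\mathbb E\Psi(G)+s)\le e^{-s^2/2}$ [3, Theorem 5.6]. If $\Xi$ is an $m\times n$ standard Gaussian matrix with $m\ge n$, then with probability at least $1-2e^{-s^2/2}$ all its singular values lie within $\sqrt n+s$ of $\sqrt m$ [5, Theorem II.13]. We also recall that sorting is 1-Lipschitz, by the rearrangement inequality.

The first lemma says that a Gaussian sample is nearly determined by its ranks.

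**LEMMA 5.1.** *If $G$ is standard Gaussian in $\mathbb R^m$, then*

$$\mathbb P\bigl(\|\operatorname{sort}(G)-\mu\|>6m^{1/4}\bigr)\le e^{-9\sqrt m/2}.$$

*Proof.* Let $G'$ be an independent copy of $G$. Let $M(s)$ and $M'(s)$ count the entries of $G$ and $G'$ that are at most $s$. Each count has variance at most $\frac m2e^{-s^2/2}$, so $\mathbb E|M(s)-M'(s)|\le\sqrt m\,e^{-s^2/4}$.

For real $a\le b$ we have $\frac12(b-a)^2\le\int_a^b2|s|\,ds$. For almost every $s$, exactly $|M(s)-M'(s)|$ pairs of corresponding order statistics lie on opposite sides of $s$. Hence

$$\mathbb E\|\operatorname{sort}(G)-\mu\|^2=\tfrac12\mathbb E\|\operatorname{sort}(G)-\operatorname{sort}(G')\|^2\le\int_{\mathbb R}2|s|\sqrt m\,e^{-s^2/4}\,ds=8\sqrt m.$$

The expected distance is thus below $3m^{1/4}$. Apply Gaussian concentration with deviation $3m^{1/4}$. □

The next lemma allows the $m$ evaluations to have used different estimates $w_e$, as they will in an asynchronous run.

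**LEMMA 5.2.** *In the rank version, fix the shifts and $m$ valid states with tag $(k,j)$, and draw their Gaussian vectors independently. Then (4.1) fails with probability at most $e^{-3\sqrt m}$.*

*Proof.* Write $\tau=\theta^j$ and $u=u^k$, and replace the subscript $e_i$ by $i$. Note that $\theta^4=m^{-1/4}$. Define

$$Y_i=\frac{f(y_i)-f(x^k)}{\tau\Delta_j\|\nabla f(x^k)\|},\qquad Z_i=\frac{u^Td_i}{\tau},\qquad W_i=w_i^T\xi_i.$$

The $Z_i$ are independent centered Gaussians with variances

$$\sigma_i^2=1+\tau^{-2}(1-\tau^2)\bigl(1-(w_i^Tu)^2\bigr).$$

By validity, either $\tau=1$ or $2(1-w_i^Tu)=\|w_i-u\|^2\le\tau^2\theta^4$. In both cases,

$$1\le\sigma_i\le1+\theta^4/2,\qquad0\le(1-\tau)(1-w_i^Tu)\le\tau\theta^4/2. \tag{5.1}$$

Put $G_i=Z_i/\sigma_i$, and let $\Xi$ have rows $\xi_i^T$. Each of $G$ and $W$ is standard Gaussian in $\mathbb R^m$. Except with probability

$$2e^{-m/32}+2e^{-m/2}+e^{-9\sqrt m/2}\le e^{-3\sqrt m},$$

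the singular values of $\Xi$ lie in $[\sqrt m/4,\,2\sqrt m]$, both $\|G\|$ and $\|W\|$ are at most $2\sqrt m$, and $\|\operatorname{sort}(G)-\mu\|\le6m^{1/4}$. Assume that all of these hold.

Since $\|d_i\|\le\|\xi_i\|\le2\sqrt m$, Taylor's formula gives $|Y_i-Z_i|\le L\Delta_j\|d_i\|^2/(2\tau\epsilon)\le2/m$. Thus $\|Y-Z\|\le m^{1/4}$, and (5.1) gives $\|Z-G\|\le m^{1/4}$.

The $Y_i$ have the same ranks as the function values. With $\hat\mu_i=\mu_{r(i)}$, we obtain

$$\|\hat\mu-Y\|=\|\mu-\operatorname{sort}(Y)\|\le6m^{1/4}+\|Y-G\|\le8m^{1/4},$$

and so $\|\hat\mu-Z\|\le9m^{1/4}$.

The right side of (3.4), minus $\xi_i^Tu$, equals

$$\tau(\hat\mu_i-Z_i)+(1-\tau)(1-w_i^Tu)W_i.$$

By (5.1), the vector with these entries has norm at most $10\tau m^{1/4}$. Dividing by the least singular value of $\Xi$ gives $\|\tilde g-u\|\le40\tau\theta^4$. Finally, (1.2) and $\theta\le1/80$ yield $\|w^+-u\|\le\tau\theta^3=\rho_{j+1}$. □

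To apply this lemma, we must check that the choice of the $m$ evaluations does not bias their directions.

**THEOREM 5.3.** *Fix $f\in\mathcal F$ and a history with $N\le e^{\sqrt m}$ and $K_m\ge200Q$, where $m=\max\{4n,m_0\}$. The rank version reaches $\epsilon$ with probability at least $1-2^{-8Q}-e^{-\sqrt m}$.*

*Proof.* Draw an independent Gaussian vector $\xi_{e,\pi}$ for every evaluation $e$ and every tag $\pi$, and let $e$ use the one indexed by its own tag. The tag of $e$ does not depend on its own vectors, so the law of the run is unchanged. Let $\mathcal G_\pi$ be the $\sigma$-field generated by the shifts and all $\xi_{e,\pi'}$ with $\pi'<\pi$.

We claim that $\mathcal G_\pi$ determines whether the tag of $e$ exceeds $\pi$ and, if it does not, determines the state of $e$. This follows by induction along $\prec$. If some predecessor has a tag above $\pi$, or if $m$ predecessors have tag $\pi$, then the tag of $e$ exceeds $\pi$. Otherwise the state of $e$ is initial, is copied, or is computed from results with tags below $\pi$.

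Let $A_{e,\pi}$ be the event that $e$ computes an estimate from $m$ valid states with tag $\pi$. This event, the $m$ evaluations, and their states are determined by $\mathcal G_\pi$. The vectors $\xi_{e',\pi}$ are independent of $\mathcal G_\pi$. By Lemma 5.2, the run is inaccurate with probability at most

$$e^{-3\sqrt m}\sum_{e,\pi}\mathbb P(A_{e,\pi})\le Ne^{-3\sqrt m}\le e^{-\sqrt m},$$

because each evaluation computes at most one estimate. Now apply Lemmas 4.1 and 4.2. □

## 6. A function that discloses one direction at a time.

We turn to the lower bound. Write points of $\mathbb R^n$ as $(t,z)\in\mathbb R\times\mathbb R^{n-1}$. Given unit vectors $v_1,\ldots,v_T\in\mathbb R^{n-1}$, which we call *keys*, we construct a function $\phi$ in four steps.

1. We define a path $z=c(t)$ with $T$ phases, where phase $\ell$ is steered by $v_\ell$. Some phases are long, but their average length is bounded.
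2. We cut a descending channel along this path by subtracting one layer for each unit of $t$.
3. We show that $\nabla\phi$ has an absolute Lipschitz constant, because old layers are wide (Lemma 6.1). We also show that it is small only at the end of the channel (Lemma 6.2).
4. We show that a key affects the value of $\phi$ only at points that already approximate that key, the one before it, or a later one (Lemma 6.3).

### 6.1. The path.

Write $\ell\ge1$ in base $2^{12}$. Its *level* $\nu(\ell)$ is the number of trailing zeros. Let $\ell^-$ be obtained by setting the last nonzero digit to zero. Let $\ell^+=\ell+2^{12\nu(\ell)}$, which is the next index whose level is at least $\nu(\ell)$. With $t_0=0$ and $c_0=0$, define for $1\le\ell\le T$

$$R_\ell=2^{8\nu(\ell)+16},\qquad H_\ell=R_\ell/256,\qquad t_\ell=t_{\ell-1}+R_\ell,\qquad c_\ell=c_{\ell^-}+R_\ell v_\ell.$$

*Phase* $\ell$ is the interval $[t_{\ell-1},t_\ell]$.

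If $\ell\le i<\ell^+$, then erasing digits leads from $i$ to $\ell$ in steps of distinct levels below $\nu(\ell)$. Similarly, it leads from $\ell-1$ to $\ell^-$ in steps of distinct levels at most $\nu(\ell)$. Summing geometric series gives

$$\|c_i-c_\ell\|\le2H_\ell\quad(\ell\le i<\ell^+,\ i\le T),\qquad\|c_\ell-c_{\ell-1}\|\le3R_\ell. \tag{6.1}$$

At most $2^{-12\nu}T$ indices have level $\nu$, so $t_T\le2^{17}T$. A run of consecutive indices of level at most $\nu$ lies between successive multiples of $2^{12(\nu+1)}$. The same count therefore shows that

$$\text{consecutive phases, none longer than }R_\ell,\text{ have total length at most }32R_\ell^{3/2}. \tag{6.2}$$

Let $s_\ell(t)$ vanish for $t\le t_{\ell-1}$. Let its derivative rise linearly from $0$ to $2$ on $[t_{\ell-1},t_{\ell-1}+1]$, fall linearly to $0$ at $t_\ell$, and vanish thereafter. Then $s_\ell=R_\ell$ for $t\ge t_\ell$, and

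$$0\le s_\ell'\le2,\qquad|s_\ell''|\le\frac4{1+s_\ell},\qquad s_\ell(t)\ge t-t_{\ell-1}\ \text{ on }[t_{\ell-1}+1,t_\ell]. \tag{6.3}$$

The last inequality follows from concavity. Here and below, second derivatives are taken at $t\notin\mathbb Z$. Put

$$p_\ell(t)=c_{\ell-1}+\frac{s_\ell(t)}{R_\ell}(c_\ell-c_{\ell-1}),\qquad r_\ell(t)=1+\frac{s_\ell(t)}8.$$

Let $c(t)=p_\ell(t)$ in phase $\ell$, with $c(t)=0$ for $t\le0$ and $c(t)=c_T$ for $t\ge t_T$. The path is continuously differentiable, with $\|c'\|\le6$ and $\|c''\|\le6$. We write $\delta=\|z-c(t)\|$.

### 6.2. The layers.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define the *bumps*

$$b_\ell(t,z)=\chi\bigl(\|z-p_\ell(t)\|/r_\ell(t)\bigr).$$

Define *envelopes* by downward recursion. If $\ell^+>T$, let $B_\ell=b_\ell$. Otherwise, let

$$B_\ell=\lambda_\ell b_\ell+(1-\lambda_\ell)B_{\ell^+},\qquad\lambda_\ell(t)=\chi\bigl((t-t_{\ell^+-1})/H_\ell\bigr).$$

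The weight $\lambda_\ell$ falls from $1$ to $0$ on the interval $I_\ell=t_{\ell^+-1}+[H_\ell,2H_\ell]$, which lies inside phase $\ell^+$.

Thus, for $t\ge t_{\ell-1}$, the envelope $B_\ell$ passes along the chain $\ell,\ell^+,\ell^{++},\ldots$. For some $q$ in this chain, it equals either $b_q$ or, when $t\in I_q$, the mixture $\lambda_qb_q+(1-\lambda_q)b_{q^+}$. We say that the bumps that appear are *in use*. A bump $b_q$ is in use only when $t\ge t_{q-1}$ and, if $q^+\le T$, only until the end of $I_q$.

Let $a$ vanish on $(-\infty,0]$ and satisfy $a'(s)=(1-|s-1|)_+$. Then $a=1$ on $[2,\infty)$ and $\sum_{i\in\mathbb Z}a'(t-i)=1$. For an integer $0\le i<t_T$, let $\ell(i)$ be the index $\ell$ with $t_{\ell-1}\le i<t_\ell$. For $i<0$, let $\ell(i)=0$, and set $B_0\equiv1$. *Layer* $i$ is zero for $t\le i$, and for $t>i$ it is

$$g_i=a(t-i)\,h_i\,B_{\ell(i)},\qquad h_i(t,z)=\chi\Bigl(\frac{\|z-c(i)\|}{1+12(t-i)}\Bigr).$$

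Finally, fix a smooth nonincreasing function $\psi$ on $[0,\infty)$ that is constant near $0$, has $\psi'\le-1$ on $[1/2,62]$, and vanishes on $[63,\infty)$. Define

$$\phi(t,z)=t+2\sum_{i<0}(1-g_i)-2\sum_{0\le i<t_T}g_i-\psi(\delta). \tag{6.4}$$

On any bounded set, only finitely many terms are nonzero.

### 6.3. Properties of the function.

**LEMMA 6.1.** *The gradient of $\phi$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $\phi(0,0)-\inf\phi\le2^{19}T$.*

*Proof.* The function $\phi$ is $C^1$, and it is $C^2$ off the hyperplanes $t\in\mathbb Z$. For the first assertion it therefore suffices to bound the Hessian off these hyperplanes.

Say that a function with values in $[0,1]$ has *scale* $r\ge1$ at a point if its gradient there is $O(r^{-1})$ and its Hessian has operator norm $O(r^{-2})$. A product of boundedly many such functions has the least of their scales. By (6.3) and the chain rule, $b_q$ has scale $r_q(t)$. Likewise, $\lambda_q$ has scale $H_q$, and $h_i$ and $a(t-i)$ have scale $1+t-i$.

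Fix $\ell\ge1$ and $t\ge t_{\ell-1}$. Put $\bar t=\min\{t,t_T\}$ and $A=1+\bar t-t_{\ell-1}$. We claim that $A=O(r_q(t)^{3/2})$ for each bump $b_q$ in use in $B_\ell$. For any member $q$ of the chain, no phase with index in $[\ell,q^+)$ is longer than $R_q$, so (6.2) applies to these phases. There are three cases.

- If $t\ge t_q$, then $r_q\ge R_q/8$ and $A\le1+32R_q^{3/2}+2H_q$.
- If $t<t_q$ and $q=\ell$, then $A\le2+s_q(t)$ by (6.3).
- If $t<t_q$ and $q=j^+$, where $j$ is the preceding member of the chain, then $s_q(t)\ge t-t_{q-1}\ge H_j$ and $A\le1+32R_j^{3/2}+s_q(t)$.

Each case gives the claim. On $I_q$, the first case also gives $A=O(H_q^{3/2})$. Hence $B_\ell$ has scale $A^{2/3}$.

It follows that, for $t>i$, the layer $g_i$ has scale $(1+\bar t-i)^{2/3}$. The Hessians of all layers thus sum to

$$O\Bigl(\sum_{i<\bar t}(1+\bar t-i)^{-4/3}\Bigr)=O(1).$$

The Hessian of $\psi(\delta)$ is bounded because $c'$ and $c''$ are bounded and $\psi$ is constant near zero.

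For the second assertion, $\phi(0,0)=1-\psi(0)$. If $t\ge0$, then $\phi\ge-2t_T-\psi(0)$. If $t<0$, then $\phi\ge t+2\lfloor|t|\rfloor-\psi(0)\ge-1-\psi(0)$. The gap is at most $2t_T+1\le2^{19}T$. □

**LEMMA 6.2.** *If $\|\nabla\phi(t,z)\|<1/61$, then $t>t_T$ and $\|z-c_T\|<1/2$.*

*Proof.* Where $\delta>0$, let $D$ denote differentiation along the vector $\bigl(1,\ 60(z-c(t))/\delta\bigr)$, whose norm is less than $61$. Call a function $b$ with values in $[0,1]$ *admissible at* $t$ if $b=1$ where $\delta\le1/2$ and $Db\le0$ where $\delta\ge1/2$. Products of admissible functions are admissible.

Consider $b=\chi(\|z-p(t)\|/r(t))$, where

$$r\ge1,\qquad\|p-c(t)\|\le r/2,\qquad\|p'\|\le6,\qquad0\le r'\le12. \tag{6.5}$$

If $\delta\le1/2$, then $\|z-p\|\le r$ and $b=1$. The derivative of $b$ vanishes unless $r\le\|z-p\|\le2r$. In that region, the cosine of the angle between $z-p$ and $z-c(t)$ is at least $1/2$, so

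$$r\,D\bigl(\|z-p\|/r\bigr)\ge30-6-24=0.$$

Since $\chi'\le0$, the function $b$ is admissible.

Conditions (6.5) hold for $h_i$, and they hold for $b_q$ during phase $q$. If $b_q$ is in use after phase $q$, then $p_q=c_q$ and $r_q\ge32H_q$. Moreover, (6.1) and $\|c'\|\le6$ give

$$\|c(t)-c_q\|\le2H_q+12H_q=14H_q.$$

Thus every bump in use is admissible.

For $t\in I_q$ we have $s_{q^+}\le4H_q$, and so $2r_{q^+}\le3H_q$. The support of $b_{q^+}(t,\cdot)$ therefore lies within $17H_q$ of $c_q$, where $b_q=1$. Consequently $b_{q^+}\le b_q$, and

$$D\bigl(\lambda_qb_q+(1-\lambda_q)b_{q^+}\bigr)\le\lambda_q'\,(b_q-b_{q^+})\le0.$$

We conclude that $h_iB_{\ell(i)}$ is admissible at every $t>i$.

Suppose that $\delta\ge1/2$. For $t>i$ we then have $Dg_i\le a'(t-i)h_i$. The right side vanishes unless $t-i<2$ and $\|z-c(i)\|<50$, and these conditions force $\delta<62$. Hence $\sum_iDg_i$ is at most $1$ when $\delta\le62$, and at most $0$ otherwise. Since $D\delta\ge54$, in both cases

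$$D\phi=1-2\sum_iDg_i-\psi'(\delta)\,D\delta\ge1.$$

So $\|\nabla\phi\|\ge1/61$.

Suppose instead that $\delta<1/2$ and $t\le t_T$. Near such a point, $g_i=a(t-i)$ for every $i$. The derivative of $\phi$ along $(1,c'(t))$ is $1-2\sum_ia'(t-i)=-1$, so $\|\nabla\phi\|\ge1/\sqrt{37}$. □

It remains to describe what a value of $\phi$ discloses. Let

$$\mathcal Z_\ell=\{(t,z):\|z-p_\ell(t)\|\le64+s_\ell(t)/4\}.$$

For $1\le k<T$, obtain $\phi_k$ from (6.4) by replacing $b_\ell$ with zero for all $\ell>k$, and by omitting $\psi(\delta)$ where $t>t_k$.

**LEMMA 6.3.** *(a) Outside $\bigcup_{\ell>k}\mathcal Z_\ell$ we have $\phi=\phi_k$. Outside $\mathcal Z_T$ we have $\|\nabla\phi\|\ge1/61$.*

*(b) The value $\phi_k(t,z)$ is determined by $(t,z)$, the keys $v_1,\ldots,v_{k-1}$, and the two numbers $v_k^T(z-c_{k-1})$ and $v_k^T(c_{k^-}-c_{k-1})$.*

*(c) Let $2\le\ell\le T$. There is a vector $\hat v$ determined by $(t,z)$ and $v_1,\ldots,v_{\ell-1}$, and a vector $\check v$ determined by $z$ and $v_1,\ldots,v_{\ell-2}$, such that*

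$$(t,z)\in\mathcal Z_\ell\quad\text{implies}\quad\|\hat v-v_\ell\|\le1/2\ \text{ or }\ \|\check v-v_{\ell-1}\|\le1/2.$$

*Proof.* The support of $b_\ell$ lies in $\mathcal Z_\ell$. If $t>t_k$, then $c(t)=p_\ell(t)$ for some $\ell>k$, and $\psi(\delta)$ vanishes outside that $\mathcal Z_\ell$. Together with Lemma 6.2, this proves (a).

In $\phi_k$, all layers with $\ell(i)>k$ vanish. The keys therefore enter only through distances $\|z-p_\ell(t')\|$ with $\ell\le k$. We have

$$z-p_k(t')=(z-c_{k-1})-\frac{s_k(t')}{R_k}(c_{k^-}-c_{k-1})-s_k(t')v_k.$$

Expanding the squared norm and using $\|v_k\|=1$ proves (b).

For (c), write $s=s_\ell(t)$ and set

$$\hat v=\frac{z-c_{\ell-1}}{\max\{s,256\}}+\frac{c_{\ell-1}-c_{\ell^-}}{R_\ell},\qquad\check v=\frac{z-c_{(\ell-1)^-}}{R_{\ell-1}}.$$

Let $(t,z)\in\mathcal Z_\ell$. If $s\ge256$, then $\hat v-v_\ell=(z-p_\ell(t))/s$, which has norm at most $1/2$. If $s<256$, then $\|z-c_{\ell-1}\|\le128+768$ by (6.1). In that case $\check v-v_{\ell-1}=(z-c_{\ell-1})/R_{\ell-1}$ has norm less than $1/2$. □

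## 7. Depth is necessary and sufficient.

We now choose the keys at random and show that an evaluation of depth $k$ can have learned only $k$ of them. The first step is a standard consequence of rotational invariance.

**LEMMA 7.1.** *Let $v$ be uniform on the unit sphere of $\mathbb R^{n-1}$, and let $m+1\le(n-1)/4$. If $\hat v$ is computed from at most $m$ adaptively chosen inner products with $v$, then*

$$\mathbb P(\|\hat v-v\|\le1/2)\le2^{-(n-1)/4}.$$

*Proof.* Treat $\hat v$ as one more query. Orthogonalize the queries, adding new directions when necessary. This gives $m+1$ orthonormal vectors whose span contains $\hat v$, each determined by the inner products of $v$ with the earlier ones.

Given those earlier inner products, the remaining component of $v$ is uniform on a sphere in the orthogonal complement. By induction, the $m+1$ inner products have the same law as the first $m+1$ coordinates of $v$. The squared norm of the projection of $v$ onto the span is therefore distributed as $X/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables with $m+1$ and $n-m-2$ degrees of freedom.

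If $\|\hat v-v\|\le1/2$, this squared norm is at least $3/4$. Finally,

$$\mathbb P(X\ge3Y)\le\mathbb E\,e^{(X-3Y)/4}=2^{(m+1)/2}(5/2)^{-(n-m-2)/2}\le2^{-(n-1)/4}.\qquad\square$$

As in other lower bounds based on a hidden chain [4, 20], we compare the actual run with one that receives truncated answers.

**THEOREM 7.2.** *There is an absolute constant $C_1$ with the following property. Let $n\ge160$, and let $\mathcal H$ satisfy $N\le2^{n/10}$ and $K_n+1\le Q/C_1$. For every method on $\mathcal H$, there is an $f\in\mathcal F$ on which it reaches $\epsilon$ with probability at most $10\cdot2^{-n/20}$.*

*Proof.* In this proof, let $m=\lfloor(n-1)/4\rfloor-1\ge n/8$ and $T=K_m+2$. Lemma 2.1 gives $T\le9(K_n+1)$, and also $T\le2N$. Draw the keys independently and uniformly from the sphere, and put

$$f(x)=\frac{L\alpha^2}{L_0}\,\phi\Bigl(\frac{x-x^0}{\alpha}\Bigr),\qquad\alpha=\frac{62L_0\epsilon}{L}.$$

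By Lemma 6.1, $f\in\mathcal F$ if $C_1=9\cdot62^2\cdot2^{19}L_0$. At corresponding points, $\nabla f=62\epsilon\nabla\phi$. We may therefore regard the method as acting on $\phi$. By Lemma 6.3(a), it suffices to bound the probability that some iterate lies in $\mathcal Z_T$.

Define an auxiliary run in which evaluation $e$ receives the answer $\phi_{\kappa_m(e)+1}(y_e)$. Fix $e$, and let $k=\kappa_m(e)$. The answers to predecessors of depth less than $k$ involve only $v_1,\ldots,v_k$. By Lemma 2.1(a), there are at most $m-1$ other predecessors, all of depth $k$. By Lemma 6.3(b), each of their answers requires one inner product with $v_{k+1}$, in addition to one that is common to all of them.

Process the predecessors in any order compatible with $\prec$. We see that $x_e$ and $y_e$ are computed from the seed, the keys $v_1,\ldots,v_k$, and at most $m$ adaptive inner products with $v_{k+1}$. They do not depend on later keys.

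Now let $k+2\le\ell\le T$, and apply Lemma 6.3(c) to $x_e$ or $y_e$. Each of the two resulting vectors is a guess at a key $v_i$ with $i\ge k+1$. Conditionally on the seed and $v_1,\ldots,v_{i-1}$, Lemma 7.1 applies to that guess. The point therefore lies in $\mathcal Z_\ell$ with probability at most $2\cdot2^{-(n-1)/4}$. By a union bound, except with probability

$$4NT\,2^{-(n-1)/4}\le10\cdot2^{-n/20},$$

the auxiliary run satisfies

$$x_e,\ y_e\notin\mathcal Z_\ell\qquad\text{for all }e\in\mathcal H\text{ and }\kappa_m(e)+2\le\ell\le T. \tag{7.1}$$

When (7.1) holds, Lemma 6.3(a) shows that every auxiliary answer equals $\phi(y_e)$. By induction along $\prec$, the auxiliary run is then the actual run. Since $T\ge\kappa_m(e)+2$ for every $e$, no iterate lies in $\mathcal Z_T$.

We have proved the bound on average over the keys, so it holds for some choice of keys. □

Combining the upper and lower bounds gives our main result.

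**THEOREM 7.3.** *There are absolute constants $C_1$ and $C_2$ such that the following hold for every history $\mathcal H$ and every $Q=LF/\epsilon^2\ge1$.*

1. *If $K_n(\mathcal H)+1\le Q/C_1$, $n\ge160$, and $N\le2^{n/10}$, then every method fails to reach $\epsilon$ with probability at least $0.9$ on some $f\in\mathcal F$.*
2. *If $K_n(\mathcal H)\ge C_2Q$, then the value version, run with any finite label set containing the labels of $\mathcal H$, reaches $\epsilon$ with probability at least $0.99$ on every $f\in\mathcal F$.*
3. *If $K_n(\mathcal H)\ge C_2Q$ and $N\le e^{\sqrt n}$, then the rank version reaches $\epsilon$ with probability at least $0.99$ on every $f\in\mathcal F$.*

*Proof.* The first part is Theorem 7.2. Take $C_2=201m_0$. Both versions have $m\le m_0n$, so Lemma 2.1 gives $K_m\ge\lfloor201Q\rfloor\ge200Q$. Apply Theorems 4.3 and 5.3. □

To translate depth into time, consider $p$ processes that evaluate without pause from time zero. Process $i$ takes time $\eta_i>0$ per evaluation, and its results reach process $j$ after a further time $\gamma_{ij}\ge0$. Assume that the $\gamma_{ij}$ are symmetric, satisfy the triangle inequality, and vanish for $i=j$. Let $\mathcal H(t)$ consist of the evaluations started by time $t$, and define

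$$\tau^*=\min_j\ \min\Bigl\{\tau:\ \sum_{i=1}^p\Bigl\lfloor\frac{(\tau-\gamma_{ij})_+}{\eta_i}\Bigr\rfloor\ge n\Bigr\}. \tag{7.2}$$

This is the least time in which $n$ new values can be gathered at one process.

**COROLLARY 7.4.** *We have*

$$\lfloor t/(5\tau^*)\rfloor\le K_n(\mathcal H(t))\le t/\tau^*.$$

*Suppose that $n\ge160$, $Q\ge2C_1$, and at most $2^{n/10}$ evaluations start by time $5(C_2Q+1)\tau^*$. Then the optimal worst-case time to reach $\epsilon$ with probability $0.99$ is $\Theta(\tau^*LF/\epsilon^2)$. The rank version attains it if that number of evaluations is also at most $e^{\sqrt n}$.*

*Proof.* Let $s$ be the earliest start of an evaluation of depth at least $k$. An evaluation of depth at least $k+1$ must have received $n$ results from evaluations started no earlier than $s$. By (7.2), it starts no earlier than $s+\tau^*$. This proves the upper bound on the depth.

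For the lower bound, let $j$ attain (7.2), and let $\mathcal P^*=\{i:\eta_i+\gamma_{ij}\le\tau^*\}$. In any interval of length $2\tau^*$, each $i\in\mathcal P^*$ starts and completes at least $\lfloor\tau^*/\eta_i\rfloor$ evaluations. These number at least $n$ in total, and their results reach all of $\mathcal P^*$ within a further $2\tau^*$.

By induction, every evaluation started on $\mathcal P^*$ at or after time $4k\tau^*$ has depth at least $k$. One of them starts by time $(4k+1)\tau^*$, which is at most $5k\tau^*$ for $k\ge1$. The remaining assertions follow from Theorem 7.3. □

In the notation of [10], with a common evaluation time $\eta$ and a common communication time $\gamma$, the quantity $\tau^*$ is within a factor of two of

$$\min\bigl\{n\eta,\ \gamma+\eta\lceil n/p\rceil\bigr\}.$$

The search attains the corresponding running time without being told $\eta$ or $\gamma$.

## 8. Conclusions.

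Within the stated limits on dimension and size, the worst-case value of an asynchronous computation for finding stationary points of (1.1) is measured by a single number, its depth. Each batch of $n$ sufficiently recent values, gathered anywhere, is worth one gradient step up to a constant factor. Neither advance knowledge of the delays nor the use of values in place of comparisons improves this by more than a constant. Failures need no separate treatment, since they matter only through their effect on the depth.

These are complexity results, and the constants in the rank version and in the lower bound are very large. The search assumes exact values or comparisons and a known Lipschitz constant, and its sampling steps may be very small. We make no claim about the rate of APPS itself.

Three questions remain. We do not know whether comparisons suffice for histories with between $e^{\sqrt n}$ and $2^{n/10}$ evaluations, or when delays depend on the trial points. We also do not know whether depth determines the complexity for convex functions, since the localized bumps of §6 rely on nonconvexity.
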